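# Pivot Bounds for Separable Affine Generalized Equations Using Random Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The path-following method of Billups and Ferris solves $0\in Ax-a+T(x)$ in finitely many pivots when $A$ is an $n\times n$ P-matrix and $T$ is separable, polyhedral and maximal monotone. We bound the length of its path when the starting direction is random and the components of $T$ are given slope one far from the origin. Suppose that $A$ is rational and column sufficient and that the components of $T$ have $N$ pieces in all. Then a single path finds a solution, or shows that there is none, in an expected $O(\chi nN^3\log^2(2n\Delta))$ pivots. Here $\chi\le\Delta$ are condition numbers of $A$ alone, and for integer $A$ both are at most the largest absolute subdeterminant. The bound does not involve $a$ or the slopes and breakpoints of $T$, and it is strongly polynomial for totally unimodular column sufficient matrices. For these matrices we also obtain a strongly polynomial expected bound for Lemke's method with a uniformly random covering vector. For a fixed real P-matrix the expected number of pivots is $O(N^2)$, and this order can be attained. Neither the factor $\chi$ nor column sufficiency can be dropped.

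## 1 Introduction

We study the number of pivots needed to solve the affine generalized equation

$$0\in Ax-a+T(x), \tag{1}$$

where $A\in\mathbb R^{n\times n}$, $a\in\mathbb R^n$ and $T(x)=T_1(x_1)\times\cdots\times T_n(x_n)$. Throughout, each $T_i:\mathbb R\rightrightarrows\mathbb R$ is maximal monotone and polyhedral. Its graph is thus a nondecreasing polygonal curve, which may have horizontal and vertical pieces. The total number of pieces is denoted by $N$.

If each $T_i$ is the normal cone map $N_{\mathbb R_+}$, then (1) is the linear complementarity problem (LCP). With $A$ skew-symmetric, (1) includes the optimality conditions of separable piecewise linear-quadratic programs and the equations of monotone piecewise linear resistor networks. The classical methods for these problems, such as those of Lemke [16] and Katzenelson [14], move the right-hand side along a line and follow the solution. Eaves [12] gave the general theory of such paths.

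Billups and Ferris [4] applied this approach to (1) by means of the resolvent of $T$. They proved finite termination for every P-matrix $A$, whatever the choice of $T$, and noted that almost any direction can be used to start the path. They gave no bound on its length, and they left broader classes of problems to future work. Their two observations suggest a question. If the direction is drawn at random, can the length of the path also be bounded without reference to the numbers that define $T$?

Paths in a prescribed direction can be exponentially long, both for P-matrices [18] and for network flows [25]. Polynomial bounds for Lemke's method are known when a special covering vector exists [1, 19]. For linear programming there are bounds for random or perturbed data [2, 3], and randomized simplex methods for arbitrary data with bounded subdeterminants [5, 9, 10]. The closest of these to our work is that of Dadush and Hähnle [9]. They bound the pivots made while a random perturbation shrinks by a given factor. As the bound diverges when the perturbation vanishes, they stop early and recurse on a facet.

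Methods other than pivoting also apply. Végh [24] gave a strongly polynomial algorithm for convex quadratic flows, and Cui, Li and Miao [8] extended the theorem of Tardos [23] to separable convex quadratic programs. For LCPs with sufficient matrices, interior point methods take time polynomial in the input length and the *handicap* of the matrix [15]. See [11, 17] for recent improvements.

We answer the question above for all rational column sufficient matrices. This class contains the positive semidefinite matrices and the P-matrices with rational entries, as well as matrices of infinite handicap. We give each $T_i$ slope one far from the origin, draw a direction uniformly from a cube, and follow one path to its end. The expected number of pivots is at most

$$96\,\chi\, nN^3\log_2^2(8n\Delta),$$

where $\chi\le\Delta$ depend only on $A$. There are no restarts, and the problem solved is the unperturbed one. If $A$ is totally unimodular, then $\chi=\Delta=1$. We know of no earlier bound of this kind for a complete complementary path, even for quadratic network flows. In general $\chi$ can be exponentially large, so the result does not give a polynomial algorithm for all P-matrix LCPs.

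Section 2 states the algorithm and the main theorem. Section 3 bounds the pivots that belong to one scale, and Section 4 shows that only a few scales occur. Section 5 gives lower bounds. Section 6 treats Lemke's method and piecewise linear-quadratic programming.

We use the following notation. The $j$th column of $A$ is $A_{\cdot j}$, and $W:=[A,I]$. A vector of $\mathbb R^{2n}$ is written $(x;y)$, and $(x_j,y_j)$ is its $j$th *pair*. The symbol $\|\cdot\|$ denotes the maximum norm and the matrix norm it induces. A *dyadic interval* is an interval $[2^l,2^{l+1})$ with $l\in\mathbb Z$. The empty subdeterminant of a matrix is 1.

## 2 Algorithm with a Random Direction

We begin with the properties of $A$ that enter the bound.

**Definition 2.1 (column sufficient [7])** *The matrix $A$ is* column sufficient *if*

$$(x;y)\in\ker W,\quad x_jy_j\ge0\ \ \forall j\qquad\Longrightarrow\qquad x_jy_j=0\ \ \forall j. \tag{2}$$

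The letter $D$ always denotes a diagonal matrix with entries $D_j\in[0,1]$. We call $D$ *interior* if all $D_j\in(0,1)$. Put

$$B_D:=AD+I-D.$$

Expanding by columns shows that $\det B_D$ is a convex combination of the principal minors of $A$, with positive weights if $D$ is interior.

Suppose that $A$ is column sufficient and $D$ is interior. If $B_Dh=0$, then (2) applied to $(Dh;h-Dh)$ gives $h=0$. By continuity from $D=0$ we get $\det B_D>0$. Taking limits shows that all principal minors of $A$ are nonnegative, that is, $A$ is a $P_0$-matrix.

For any $P_0$-matrix, $A+I$ is invertible, and for interior $D$ we may define

$$R_D:=B_D^{-1}(A+I).$$

By Cramer's rule, $(R_D)_{ii}=(\alpha+\alpha')/(D_i\alpha+(1-D_i)\alpha')$ for some $\alpha,\alpha'\ge0$, not both zero. Hence

$$1\le (R_D)_{ii}\le 1/\min(D_i,1-D_i). \tag{3}$$

**Definition 2.2 (gain)** *The* gain *of a $P_0$-matrix $A$ is*

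$$\chi:=\sup\big\{|(R_D)_{ij}|/(R_D)_{ii}\ :\ D\text{ interior},\ 1\le i,j\le n\big\}.$$

*For a P-matrix we also put $\Lambda:=\max_D\|R_D\|\cdot\max_D\|R_D^{-1}\|$, with the maxima taken over all $D$.*

The name comes from the no-gain property of resistor networks. Constants like $\Lambda$ appear in the error bounds of [6].

**Definition 2.3 (elementary vector)** *A nonzero vector of a subspace is* elementary *if its support is minimal. For rational $A$, scale each elementary vector of $\ker W$ and of the row space of $W$ to have coprime integer entries. The largest absolute entry that occurs is denoted by $\Delta$.*

This is a circuit imbalance measure in the sense of [13]. The row space of $W$ is $\ker[I,-A^\top]$. So by Cramer's rule $\log\Delta$ is polynomial in the encoding length of $A$, and for integer $A$ the number $\Delta$ is at most the largest absolute subdeterminant.

We will use *conformal decomposition* [21]: every vector $q$ of a subspace is a sum of elementary vectors whose nonzero entries have the same signs as the corresponding entries of $q$.

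We now recall the construction of [4]. The resolvent $P:=(I+T)^{-1}$ has continuous piecewise affine components $P_i$, with slopes in $[0,1]$. Put

$$\gamma(z):=(P(z);\,z-P(z)),\qquad G(z):=W\gamma(z)-a.$$

The map $\gamma$ parametrizes the graph of $T$, and $G$ is the *T-map*. The solutions of (1) are the points $P(z)$ with $G(z)=0$.

Let $M>0$ exceed the absolute value of every breakpoint of every $P_i$. If $G$ has zeros, let $M$ also exceed the norm of one of them. We keep $P_i$ on $[-M,M]$ and continue it with slope $1/2$ on both sides, which gives $T_i$ slope one there. *From now on $P$, $\gamma$ and $G$ denote the modified maps.* Counting $\pm M$, the $P_i$ have $m:=N+n\le2N$ breakpoints in all.

Each breakpoint $b$ of $P_i$ defines a *wall* $\{z:z_i=b\}$. The walls cut $\mathbb R^n$ into closed boxes, called *cells*, on which $G$ is affine. A *face* is a face of a cell, and a *facet* is a face of dimension $n-1$. With $H:=-(A+I)^{-1}G$, the homotopy is

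$$G(z)+\mu(A+I)d=0,\qquad\text{or equivalently}\qquad H(z)=\mu d. \tag{4}$$

It translates the graph of $T_i$ by $\mu d_i(1,1)$. We say that $d$ *hits* a face $F$ if $\mu d\in H(F)$ for some $\mu>0$. The method is stated in Figure 1.

---

**Figure 1: Algorithm RD**

1. **[Initialization]** Draw $d\in[-1,1]^n$ at random. Let $\sigma$ be the cell $\{z: d_iz_i\le -M|d_i|\ \forall i\}$. In $\sigma$ the solutions of (4) lie on a line $z=z^0-2\mu d$. Start on this line at $\mu=+\infty$.
2. Follow the solutions of (4) in $\sigma$ until $\mu=0$ or $z$ is about to leave $\sigma$.
3. If $\mu=0$, stop. Output $P(z)$ if $\|z\|\le M$, and "no solution" otherwise.
4. If $z$ lies on more than one facet of $\sigma$, stop and report a tie.
5. **[Pivot]** Replace $\sigma$ by the cell on the other side of the facet containing $z$. Go to step 2.

---

We make three comments.

1. Apart from the scaling of $\mu$ and the treatment of ties, this is Algorithm AGE of [4] applied to the modified T-map. A pivot changes at most one column of the matrix $B_D$ that represents $G$.
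2. The map $G$ need not be coherently oriented. Some $B_D$ may be singular, and $\mu$ may be constant along part of the path.
3. The number $M$ need not be known, and polynomially many random bits suffice. See Theorem 4.5.

**Definition 2.4 (concentration)** *Let $f$ be a probability density supported in $[-1,1]^n$, and let $\eta$ denote the entries of $d$ other than $d_i$. The* concentration *of $f$ is*

$$\phi:=\max_i\int \operatorname*{ess\,sup}_{d_i}f(d)\;\mathrm d\eta .$$

The uniform density has $\phi=1/2$.

**Theorem 2.5** *Let $A$ be column sufficient, let $a$ and $T$ be as in (1), and let $d$ have a density of concentration $\phi$. With probability one, Algorithm RD solves (1) or correctly reports that it has no solution. The number of pivots is at most the number of facets hit by $d$. The expectation of the latter is at most*

*(a) $\;192\,\phi\chi\, nN^3\log_2^2(8n\Delta)$ if $A$ is rational, in which case also $\chi\le\Delta$;*

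*(b) $\;8\,\phi\chi\, nN^2(2+\log_2\Lambda)$ if $A$ is a real P-matrix.*

**Proof (Outline)** Lemma 2.7 gives correctness and reduces the problem to counting facets. We group the facets $F$ by their wall and by the dyadic interval containing

$$\delta(F):=\min_{z\in F}\|H(z)\|.$$

Lemma 3.3 shows that each group contributes at most $2n\chi\phi$ hits in expectation. Lemmas 4.3 and 4.4 bound the number of dyadic intervals that occur. Theorem 3.1 gives $\chi\le\Delta$. The proof is completed after Lemma 4.4. $\square$

**Definition 2.6 (regular direction)** *A face $F$ is* singular *if $H(F)$ lies in a proper linear subspace. A direction $d$ is* regular *if it has no zero entry and hits no singular face.*

Almost every direction is regular. Faces of dimension at most $n-2$ are singular. On a nonsingular facet $F$, the map $H$ is injective and $\delta(F)>0$.

**Lemma 2.7** *Let $A$ be column sufficient and let $d$ have no zero entry. Then Algorithm RD stops, its pivots occur on distinct facets hit by $d$, and any output in step 3 is correct. If $d$ is regular, no tie occurs.*

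**Proof** For a visited cell, consider (4) with $G$ replaced by its affine extension from that cell. We claim that the solutions $(z,\mu)$ form a line passing through the interior of the cell. This holds for the first cell. Suppose the line leaves a cell through the relative interior of a facet $F$. It then meets the hyperplane $\operatorname{aff}(F)\times\mathbb R$ in one point. The solution set for the next cell is an affine space of dimension at least one that meets this hyperplane in the same single point. It is therefore a line crossing the hyperplane, and the claim follows.

Each visited cell thus carries one segment of solutions with $\mu\ge0$. Each pivot point is an endpoint of exactly two segments, and the first segment has only one endpoint. Hence no cell or facet is used twice.

Since $P(z)-z/2$ is bounded, $z+2\mu d$ is bounded on the solutions of (4). An unbounded segment must therefore have $\mu\to\infty$ and eventually lie in the interior of the first cell. All later segments are thus bounded, and the algorithm stops. A tie means that $d$ hits a face of dimension at most $n-2$, which a regular $d$ does not.

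Suppose step 3 is reached at $z$. If $\|z\|\le M$, then $z$ is a zero of the original T-map. Conversely, suppose that (1) is solvable. Then $G(z')=0$ for some $z'$ with $\|z'\|\le M$. The vector $\gamma(z)-\gamma(z')$ lies in $\ker W$, and its pairs have nonnegative products. If $|z_i|>M$, its $i$th product is positive, contrary to (2). So $\|z\|\le M$. $\square$

In particular, the modified map $G$ always has a zero.

## 3 The Gain

The gain will bound the slopes of the images of the walls. We first determine when it is finite.

**Theorem 3.1** *A $P_0$-matrix $A$ has finite gain if and only if it is column sufficient. If $A$ is column sufficient and rational, then $\chi\le\Delta$ and $\|(A+I)^{-1}W\|\le n\Delta$.*

**Proof** Let $A$ be column sufficient. Let $\kappa\ge1$ be the largest absolute ratio of nonzero entries in an elementary vector of $\ker W$. For rational $A$ we have $\kappa\le\Delta$.

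Fix $i\ne j$ and $D$. Write $[u,v]$ for the determinant of $B_D$ with columns $i$ and $j$ replaced by $u$ and $v$. Put $c:=A_{\cdot i}+I_{\cdot i}$. We claim that

$$\big|[A_{\cdot j},I_{\cdot j}]\big|\le\kappa\,[c,v]\qquad\text{for } v\in\{A_{\cdot j},I_{\cdot j}\}. \tag{5}$$

Both determinants are affine in each $D_k$ with $k\ne i,j$, so we may assume that these $D_k$ are 0 or 1. Then $[A_{\cdot i},v]$ and $[I_{\cdot i},v]$ are principal minors of $A$, and so are nonnegative. We may also assume that the left side of (5) is nonzero. Then $v$ and the columns $k\neq i,j$ are independent.

If $[c,v]=0$, then $c$ is a combination of these $n-1$ columns. This gives a vector of $\ker W$ whose $i$th pair is $(1,1)$ and whose other pairs each contain a zero, contrary to (2). Hence $[u,v]>0$ for some $u\in\{A_{\cdot i},I_{\cdot i}\}$.

Let $v'$ be the other member of $\{A_{\cdot j},I_{\cdot j}\}$. The columns $u,v',v$ and the columns $k\ne i,j$ are $n+1$ columns of $W$ of rank $n$. Their linear dependence is therefore an elementary vector. By Cramer's rule, its entries at $u$ and $v'$ have absolute ratio $|[v',v]|/[u,v]$. Since $[u,v]\le[c,v]$, this proves (5).

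For interior $D$, Cramer's rule gives

$$\frac{(R_D)_{ij}}{(R_D)_{ii}}=\frac{(1-2D_j)\,[A_{\cdot j},I_{\cdot j}]}{D_j[c,A_{\cdot j}]+(1-D_j)[c,I_{\cdot j}]},$$

so $\chi\le\kappa$.

Now take $D=I/2$. The $(i,j)$ entry of $(A+I)^{-1}$ is $[I_{\cdot j},A_{\cdot j}]/[c,A_{\cdot j}+I_{\cdot j}]$, which by (5) is at most $\kappa/2$ in absolute value. The diagonal entries lie in $[0,1]$ because $A$ is a $P_0$-matrix. Since $(A+I)^{-1}A=I-(A+I)^{-1}$, we obtain $\|(A+I)^{-1}W\|\le1+(n-1)\kappa\le n\kappa$.

For the converse, suppose that $\chi<\infty$ and that $(x;y)$ violates (2), with $x_iy_i>0$. Then $h:=x+y$ has $h_i\ne0$, and $B_Dh=0$ for some $D$ with $0<D_i<1$. Choose interior matrices $D^k\to D$. By (3) and the finiteness of $\chi$, the $i$th rows of the matrices $R_{D^k}$ are bounded. So are the $i$th rows $w^k$ of $B_{D^k}^{-1}$. But then $h_i=w^kB_{D^k}h\to0$, a contradiction. $\square$

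The gain can be much smaller than $\Delta$ or the handicap. The matrix with rows $(\epsilon,1)$ and $(0,1)$ has $\chi=1$ for every $\epsilon\ge0$, although its handicap is infinite at $\epsilon=0$.

For the rest of this section and the next, $A$ is column sufficient. Fix a wall $\{z_i=b\}$, and let $\pi:\mathbb R^n\to\mathbb R^{n-1}$ delete the $i$th entry.

**Lemma 3.2** *For each nonsingular facet $F$ in the wall, $H(F)$ lies in a hyperplane $\{\xi:\langle\nu^F,\xi\rangle=\alpha_F\}$ with*

$$\nu^F_i=1,\qquad\|\nu^F\|\le\chi,\qquad|\alpha_F|\le n\chi\,\delta(F).$$

*The sets $U_F:=\pi H(\operatorname{ri}F)$ belonging to these facets are pairwise disjoint.*

**Proof** Let $B_D$ represent $G$ on a cell containing $F$, and choose interior matrices $D^k\to D$. Divide the $i$th row of $R_{D^k}$ by its $i$th entry. The result has maximum norm at most $\chi$, and it annihilates the columns $j\ne i$ of $(A+I)^{-1}B_{D^k}$. Any limit point can serve as $\nu^F$. Evaluating $\langle\nu^F,\cdot\rangle$ at a point of $H(F)$ of least norm gives the bound on $\alpha_F$.

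Now let $z\in\operatorname{ri}F$, and let $z'$ be any point of the wall with $\pi H(z')=\pi H(z)$. Write $H(z)-H(z')=\tau I_{\cdot i}$. Then

$$\gamma(z)-\gamma(z')+\tau(I_{\cdot i};I_{\cdot i})\in\ker W.$$

The $i$th pair of this vector has product $\tau^2$, and the other products are nonnegative. By (2), they all vanish. So $\tau=0$, and for each $j$ one of the nondecreasing functions $P_j(t)$ and $t-P_j(t)$ is constant between $z_j$ and $z'_j$.

It follows that $H$ is affine on the segment $[z,z']$, and hence constant on it. An initial part of this segment lies in $F$, where $H$ is injective. Thus $z'=z$, and this point lies in no other facet. $\square$

The next proof conditions on all but one random entry, as in [5]. Estimates for one scale at a time are used for linear programs in [9].

**Lemma 3.3** *Let $s>0$. The expected number of facets $F$ in the wall that are hit by $d$ and satisfy $s\le\delta(F)<2s$ is at most $2n\chi\phi$.*

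**Proof** We need only consider regular $d$ with $\|d\|\le1$. Fix $\eta=\pi d$. If $d$ hits such a facet $F$ at the parameter $\mu$, then $F$ is nonsingular and $\mu d\in H(\operatorname{ri}F)$. Moreover $\mu\ge\|\mu d\|\ge s$. Hence

$$\mu\in I_F:=\{\mu\ge s:\mu\eta\in U_F\},\qquad d_i=\alpha_F/\mu-\langle\pi\nu^F,\eta\rangle.$$

The values of $d_i$ for which this happens have measure at most $\int_{I_F}|\alpha_F|\mu^{-2}\,\mathrm d\mu$. By Lemma 3.2, the intervals $I_F$ are disjoint and $|\alpha_F|\le2n\chi s$. The sum of these measures over $F$ is therefore at most

$$2n\chi s\int_s^\infty\mu^{-2}\,\mathrm d\mu=2n\chi.$$

Multiply by $\operatorname{ess\,sup}_{d_i}f(d)$ and integrate over $\eta$. $\square$

## 4 Counting Scales

There may be exponentially many facets, and the ratio between two of the numbers $\delta(F)$ can be arbitrarily large. We show that these numbers nevertheless occupy few dyadic intervals. Two preliminary lemmas are needed. The first is a proximity estimate of the kind surveyed in [13].

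**Lemma 4.1** *Let $A$ be rational and column sufficient. Let $p=(x;y)$ satisfy $x_jy_j\ge0$ for all $j$, and let $\|p-q\|\le\epsilon$ for some $q\in\ker W$. Then*

$$\min(|x_j|,|y_j|)\le(2n\Delta+1)\epsilon\qquad\forall j.$$

**Proof** Assign to each pair a sign that is weakly shared by $x_j$ and $y_j$. Call an entry of $q$ *wrong* if it has strictly the opposite sign. A wrong entry has absolute value at most $\epsilon$.

Decompose $q$ conformally. The terms that are nonzero at a given wrong entry have norms summing to at most $\Delta\epsilon$. Removing all such terms leaves a vector $q'\in\ker W$ with no wrong entries and with $\|q-q'\|\le2n\Delta\epsilon$. By (2), each pair of $q'$ contains a zero. $\square$

The second is a version of a lemma of Goemans, used by Radzik [20] to analyze the discrete Newton method. We include its proof.

**Lemma 4.2** *Let $\beta\in\mathbb R^k$ and $h\ge1$. The positive numbers $\langle g,\beta\rangle$ with $g\in\mathbb Z^k$ and $\|g\|_1\le h$ meet at most $2k\log_2(3h)$ dyadic intervals.*

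**Proof** Choosing from every second interval that is met gives vectors $g^1,\dots,g^r$ with $\langle g^1,\beta\rangle>0$ and $\langle g^{l+1},\beta\rangle\ge2\langle g^l,\beta\rangle$. It suffices to show that $2^r\le(3h)^k$.

The system

$$\langle g^1,v\rangle\ge1,\qquad\langle g^{l+1}-2g^l,v\rangle\ge0\quad(1\le l<r)$$

is solved by a multiple of $\beta$. It therefore has a solution $v$ obtained by setting some variables to zero and solving a nonsingular square subsystem with equality. The rows are integral, with 1-norm at most $3h$, and the right-hand side is a unit vector. Cramer's rule gives $\|v\|\le(3h)^{k-1}$. Hence $2^{r-1}\le\langle g^r,v\rangle\le h(3h)^{k-1}$. $\square$

**Lemma 4.3** *Let $A$ be rational and column sufficient. As $F$ ranges over the facets, the positive values of $\delta(F)$ meet at most $12m^2\log_2^2(8n\Delta)$ dyadic intervals.*

**Proof** Let $z^*$ be a zero of $G$, and put $\bar\gamma:=\gamma-\gamma(z^*)$ and $K:=4n\Delta$. Then $H=-(A+I)^{-1}W\bar\gamma$, and every pair of $\bar\gamma(z)$ has a nonnegative product. For each breakpoint $b$ of each $P_j$, record the $j$th pair of $\bar\gamma$ at $z_j=b$. This gives a vector $\beta\in\mathbb R^{2m}$.

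We will show that, up to powers of $K$, each $\delta(F)$ is one slope times an integer combination of the entries of $\beta$.

*Step 1: parametrizing the facet.* Let $\delta:=\delta(F)>0$. Cutting $F$ by the hyperplanes $z_j=z_j^*$ gives a box $E\subset F$ on which $\|H\|$ attains the value $\delta$ and on which no $z_j-z_j^*$ changes sign. We can write

$$\bar\gamma(E)=\Big\{p^0+\sum_j\lambda_j(e^j+\rho_jf^j)\ :\ 0\le\lambda_j\le\ell_j\Big\}. \tag{6}$$

Here $p^0$ is the image of the corner of $E$ nearest to $z^*$. The vectors $e^j$ and $f^j$ are the two unit vectors of the $j$th pair, multiplied by the sign of $z_j-z_j^*$ on $E$ and ordered so that $0\le\rho_j\le1$.

If $\ell_j=\infty$, then $\rho_j=1$ by the modification of $T$. If $\ell_j=0$, we set $\rho_j=1$ and choose any consistent sign. Every $\rho_j$ thus lies in a set $S$ that does not depend on $F$, consisting of 1 and one number for each bounded piece. Note that $|S|\le m$.

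*Step 2: replacing the sloped pieces by a box.* For $t>0$, and with the convention $t/0=\infty$, define the compact box

$$Q(t):=\Big\{p^0+\sum_j\lambda_je^j+v\ :\ 0\le\lambda_j\le\min(\ell_j,t/\rho_j),\ \|v\|\le t\Big\}.$$

Let $t^*$ be the infimum of the $t$ for which $Q(t)$ meets $\ker W$. We claim that

$$t^*/K\le\delta\le Kt^*. \tag{7}$$

If $q\in Q(t)\cap\ker W$, then the point $p$ of (6) with the same $\lambda$ satisfies $\|p-q\|\le2t$. By Theorem 3.1,

$$\delta\le\|(A+I)^{-1}W(p-q)\|\le2n\Delta t.$$

This gives the second inequality in (7), and in particular $t^*>0$.

For the first, take $z\in E$ such that $\xi:=H(z)$ has norm $\delta$. Let $p:=\bar\gamma(z)$ have parameters $\lambda$ in (6). Then $q:=p+(\xi;\xi)$ lies in $\ker W$. Both entries of the $j$th pair of $p$ are at least $\rho_j\lambda_j$ in absolute value. Lemma 4.1 therefore gives $\rho_j\lambda_j\le(2n\Delta+1)\delta$. Since $2n\Delta+2\le K$, it follows that $q\in Q(K\delta)$. This proves (7).

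*Step 3: computing $t^*$.* The box $Q(t)$ misses $\ker W$ if and only if $\min_{q\in Q(t)}\langle c,q\rangle>0$ for some $c$ in the row space of $W$. For a box, this minimum is additive over a conformal decomposition of $c$. We may therefore restrict $c$ to the finitely many elementary vectors with coprime integer entries. These have $\|c\|_1\le2n\Delta$. The minimum equals

$$\langle c,p^0\rangle-\sum_{j:\langle c,e^j\rangle<0}|\langle c,e^j\rangle|\min(\ell_j,t/\rho_j)-t\|c\|_1,$$

which is continuous and decreasing in $t$. Hence it vanishes at $t=t^*$ for some such $c$.

Split the indices in the sum into the set $J$ on which $t^*/\rho_j<\ell_j$ and the remaining set $J'$. Then

$$t^*\Big(\|c\|_1+\sum_{j\in J}\frac{|\langle c,e^j\rangle|}{\rho_j}\Big)=\Big\langle c,\ p^0+\sum_{j\in J'}\ell_je^j\Big\rangle. \tag{8}$$

Each entry of $p^0+\sum_{j\in J'}\ell_je^j$ is zero or an entry of $\beta$. So the right side of (8) is a positive number $\langle g,\beta\rangle$, with $g$ integral and $\|g\|_1\le2n\Delta$.

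Let $\rho\in S$ be the least of 1 and the $\rho_j$ with $j\in J$. Then $\rho>0$, and the expression in parentheses in (8) lies between $1/\rho$ and $K/\rho$. Together with (7), this gives

$$K^{-2}\rho\langle g,\beta\rangle\le\delta\le K\rho\langle g,\beta\rangle.$$

*Step 4: counting.* There are at most $m$ choices of $\rho$. By Lemma 4.2, there are at most $4m\log_2(6n\Delta)$ choices of the dyadic interval containing $\langle g,\beta\rangle$. Each pair of choices confines $\delta$ to an interval whose endpoints have ratio $2K^3$. Such an interval meets at most $2+\log_2(2K^3)=3\log_2(8n\Delta)$ dyadic intervals. $\square$

For P-matrices a simpler argument gives a better dependence on $m$ and needs no rationality.

**Lemma 4.4** *If $A$ is a P-matrix, the positive values of $\delta(F)$ meet at most $m(2+\log_2\Lambda)$ dyadic intervals.*

**Proof** Let $G(z^*)=0$. For each $z$ there is a $D$ with $P(z)-P(z^*)=D(z-z^*)$, and then $H(z)=-R_D^{-1}(z-z^*)$. If $r$ is the distance from $z^*$ to $F$ in the maximum norm, it follows that

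$$r/\max_D\|R_D\|\le\delta(F)\le r\max_D\|R_D^{-1}\|.$$

Since $F$ is a box, $r$ is zero or one of the $m$ numbers $|b-z_j^*|$, where $b$ is a breakpoint of $P_j$. $\square$

We can now finish the proof of Theorem 2.5. A regular direction hits only facets with $\delta(F)>0$. Sum the bound of Lemma 3.3 over the $m$ walls and over the dyadic intervals of Lemma 4.3 or Lemma 4.4. The results are

$$24\phi\chi nm^3\log_2^2(8n\Delta)\qquad\text{and}\qquad2\phi\chi nm^2(2+\log_2\Lambda).$$

Since $m\le2N$, these give (a) and (b). $\square$

It remains to justify the third comment on the algorithm.

**Theorem 4.5** *Let $A$ be column sufficient, and let all data in (1) be rational. There is a randomized algorithm, which never errs, that solves (1) or reports that it has no solution. It uses an expected $O(\chi n^4N^3\log^2(2n\Delta))$ arithmetic operations, comparisons and random bits, and all numbers that occur have polynomial length. It is thus strongly polynomial in expectation for integer column sufficient matrices with polynomially bounded subdeterminants.*

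**Proof** Let $L$ be the least power of two with $L\ge2n3^m$. Draw the $d_i$ independently and uniformly from the midpoints of $L$ equal subintervals of $[-1,1]$. Run Algorithm RD, and draw again if it reports a tie.

The directions that hit a given face form a convex set. Replacing the uniform entries of $d$ by discrete ones, one at a time, changes the probability of a convex set by at most $n/L$ in total. There are at most $3^m$ faces. So a tie has probability at most $1/2$, and the expected number of facets hit rises by at most $1/2$. By Lemma 2.7 and Theorem 2.5, the expected total number of pivots is $O(\chi nN^3\log^2(2n\Delta))$.

Treat $M$ as a symbol. The directions of the segments do not depend on $M$, and their endpoints are affine in $M$. We make each comparison as it would be made for all large $M$. As there are finitely many possible $d$, all these runs agree with the runs for one sufficiently large number $M$, so the estimates above apply. If a solution is found, we substitute a value of $M$ for which the final inequalities hold.

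Each pivot requires the solution of a linear system formed from the input and $d$. Gaussian elimination does this in $O(n^3)$ operations on numbers of polynomial length. $\square$

## 5 Lower Bounds

In this section $d$ is uniform on the cube and $M$ is sufficiently large. The first example shows that the order $N^2$ in Theorem 2.5(b) cannot be lowered.

**Theorem 5.1** *Let $A$ have rows $(1,0)$ and $(1,1)$, and let $a=0$. There are operators $T$, with $N$ arbitrarily large, for which Algorithm RD makes $\Omega(N^2)$ pivots in expectation.*

**Proof** Let $P_1$ vanish on $(-\infty,1]$ and have breakpoints $1,4,\dots,4^k$, with slopes alternating between 0 and 1. Let $P_2$ have $k$ breakpoints, all in $(-1/2,1/2)$. Then $N=2k+3$, and (4) reads

$$z_1=-2\mu d_1,\qquad z_2=z_1\Big(\frac12-\frac{P_1(z_1)}{z_1}+\frac{d_2}{d_1}\Big).$$

With probability $1/32$ we have $d_1<0$ and $|d_2|\le|d_1|/8$. At $z_1=4,16,\dots,4^k$, the ratio $P_1(z_1)/z_1$ is alternately at least $3/4$ and at most $1/4$. In this event $z_2$ is alternately at most $-1/2$ and at least $1/2$, so there are at least $k(k-1)$ pivots. $\square$

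The second example shows that the factor $\chi$ cannot be removed from Theorem 2.5(a), and that column sufficiency cannot be weakened to the $P_0$ property.

**Theorem 5.2** *Let $n=2k+1$. There are instances with $N\le2n$ on which Algorithm RD makes at least $(2^k-1)/4$ pivots in expectation, and in which $A$ is, at our choice,*

*(a) a P-matrix with entries in $\{0,\pm1,1/4,1/128\}$, or*

*(b) a totally unimodular $P_0$-matrix.*

**Proof** The variables are $s_0,u_1,v_1,\dots,u_k,v_k$. For $l\ge1$, abbreviate $s_l:=u_l+v_l-2$. Consider

$$0=\tfrac1{128}(s_0-1),\qquad0\in\tfrac14u_l-s_{l-1}+N_{\mathbb R_+}(u_l),\qquad0\in\tfrac14v_l+s_{l-1}+N_{\mathbb R_+}(v_l).$$

For (a), let $A$ be the whole linear part, which is triangular with positive diagonal. For (b), move the diagonal terms into $T$. What remains is strictly triangular and consists of rank-one blocks with entries $\pm1$, on disjoint sets of rows and columns. It is therefore a totally unimodular $P_0$-matrix.

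In both cases forward substitution shows that (4) has exactly one solution for each $\mu$. The homotopy changes each row by at most $4\mu$. For $0\le\mu\le1/32$ it follows that

$$\big|s_l-(4|s_{l-1}|-2)\big|\le1.$$

So $|s_{l-1}|\ge1$ implies $s_l\ge1$, while $s_{l-1}=0$ implies $s_l\le-1$.

With probability $1/4$, the first entry of $d$ is at least $1/2$. Then $s_0$ passes from 1 to at most $-1$ on this range of $\mu$. By induction and continuity, $s_l$ passes between $[1,\infty)$ and $(-\infty,-1]$ at least $2^l$ times. Since $s_k$ is affine on each segment of the path, there are at least $2^k$ segments. $\square$

## 6 Complementarity Problems and Piecewise Linear-Quadratic Programming

Theorem 2.5 counts all the facets that a direction hits. For this reason it also applies to Lemke's method in its original form, with no modification of $T$.

**Corollary 6.1** *Let $A$ be rational and column sufficient, let $E$ be any nonnegative diagonal matrix, and let $q\in\mathbb R^n$. Apply Lemke's method to*

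$$x\ge0,\qquad w=q+(A+E)x\ge0,\qquad\langle x,w\rangle=0,$$

*with a covering vector $c$ drawn uniformly from $(0,1]^n$. The expected number of pivots until it reaches a solution or a secondary ray is $O(n^6\Delta^3\log^2(2n\Delta))$. If $A^\top$ is also column sufficient, a secondary ray shows that there is no solution.*

**Proof** Take $a=-q$ and $T_i(x_i)=E_{ii}x_i+N_{\mathbb R_+}(x_i)$, so that $N=2n$. By Theorem 3.1, $r:=\|(A+I)^{-1}\|\le n\Delta$. The vector $d:=(A+I)^{-1}c/r$ is uniform on a parallelepiped in the cube. Up to the scaling of $\mu$, Lemke's system is (4) for the unmodified T-map.

The concentration of $d$ is the largest ratio of the volume of a coordinate projection of the parallelepiped to its own volume. By the cofactor formula, this is $r\max_i\|(A+I)_{\cdot i}\|_1$. The vector $(I_{\cdot i};-A_{\cdot i})$ is elementary in $\ker W$, so the entries of $A$ are at most $\Delta$ in absolute value. Hence $\phi\le2n^2\Delta^2$.

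Almost every $d$ is regular for all large integers $M$. For such $d$, the almost complementary feasible bases with $\mu>0$ are nondegenerate, so Lemke's method visits none of them twice. Once $M$ is large, these bases correspond to distinct facets hit by $d$. At most one further pivot is made. The bound follows from Theorem 2.5(a) and Fatou's lemma as $M\to\infty$.

Adding a nonnegative diagonal matrix preserves (2). So if $A^\top$ is column sufficient, then $A+E$ is row sufficient. For such matrices, termination on a secondary ray implies infeasibility [7]. $\square$

Finally, consider the separable case of the program treated in [4, Section 6]:

$$\min_x\ \sum_{j=1}^{l}f_j(x_j)+\sum_{i=1}^{k}g_i\big((Cx)_i\big). \tag{9}$$

The $f_j$ and $g_i$ are proper convex piecewise linear-quadratic functions. They may take the value $+\infty$, so (9) can include linear equations and inequalities. Let $n=k+l$, and let $N$ be the total number of pieces in the graphs of their subdifferentials.

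**Corollary 6.2** *Let $C$ be an integer matrix whose subdeterminants are at most $\Delta_C$ in absolute value. With $d$ uniform on the cube, Algorithm RD finds a minimizer of (9) of finite value, or shows that there is none, in an expected number of pivots at most*

$$96\,\Delta_C\,nN^3\log_2^2(8n\Delta_C).$$

**Proof** For convex piecewise linear-quadratic functions, the sum and chain rules for subdifferentials hold without a constraint qualification [22, Exercise 10.22]. So $x$ is such a minimizer if and only if some $(x;u)$ solves (1) with

$$A=\begin{bmatrix}0&C^\top\\-C&0\end{bmatrix},\qquad a=0,\qquad T(x;u)=\prod_j\partial f_j(x_j)\times\prod_i(\partial g_i)^{-1}(u_i).$$

This matrix is skew-symmetric and hence column sufficient. After a permutation of columns, $W$ is the direct sum of $[C^\top,I]$ and $[-C,I]$. Each elementary vector is supported in one summand, so $\chi\le\Delta\le\Delta_C$. Now apply Theorem 2.5(a) with $\phi=1/2$. $\square$

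When $C$ is a node-arc incidence matrix, the corollary covers minimum cost flows with arbitrary convex piecewise quadratic costs, and networks of arbitrary monotone piecewise linear resistors. Strongly polynomial algorithms of other kinds are known for separable quadratic objectives [8, 24]. The corollary shows that one homotopy path in a random direction also suffices, with an expected $O(nN^3\log^2(2n))$ pivots.
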